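\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}

\begin{document}

\begin{center}
{\bf A SHORT PROOF OF THE LIKELIHOOD RATIO LIMIT IN THE\\
MIXTURE FORWARD--INCUBATION-TIME EPIDEMIC MODEL}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
The mixture forward--incubation-time model was introduced to estimate the incubation distribution of COVID-19 from travel records. Its mixing proportion is not identified when that distribution is exponential. \cite{Wang2024} showed that the likelihood ratio test (LRT) statistic for exponentiality converges to the supremum of a chi-square process. In this paper, we give a short and self-contained proof of their theorem. One application of dominated convergence places the log-likelihood ratio between two quadratics in three variables. Their maxima over a cone differ by a factor close to one, which settles the null fit and the full fit together. No convergence rate of an estimator, profile likelihood, or empirical process theory is needed. The proof also needs less integrability, and so it covers the Weibull family on compact parameter sets. The polar representation of the limit and the local power follow in a few lines.
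\end{quotation}

\section{Introduction}

Quarantine rules depend on how long an infection takes to produce symptoms, but the date of infection is seldom known. For COVID-19, \cite{Qin2020} worked instead with the time $T$ from a patient's departure from Wuhan to the first symptoms. This is a full incubation period for someone infected while departing, and a forward time for someone infected earlier. If the incubation period has probability density function (pdf) $f(t;\theta)$ with $\theta=(\lambda,\alpha)^\top$, distribution function $F(t;\theta)$, and mean $\mu(\theta)$, their model for $T$ is
\begin{equation}\label{model}
h(t;\theta,p)=pf(t;\theta)+(1-p)g(t;\theta),\qquad
g(t;\theta)=\frac{1-F(t;\theta)}{\mu(\theta)},\qquad t>0,
\end{equation}
where $0\le p\le1$.

When $f$ is exponential, $g=f$ and $p$ drops out. Testing exponentiality is therefore a non-regular problem of the kind studied by \cite{Davies1977}. The main result of \citet[Theorem~2]{Wang2024} is the limiting null distribution of the LRT. Their proof, the only one we know for this model, obtains consistency by reference to \cite{Wald1949} and \cite{Li2009}. It then derives a root-$n$ rate by estimating the linear, quadratic, and cubic terms of a bound on the logarithm. With this rate it approximates the profile likelihood at each $p$ from above and below, and it takes the supremum over $p$. The null fit is treated separately by classical theory.

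General theorems provide other routes. Those of \cite{Gassiat2002} and \cite{Liu2003} rest on Donsker classes of generalized scores. Those of \cite{Andrews2001} and \cite{Ekvall2026} assume consistency and a uniform quadratic expansion, and proceed through a rate of convergence and a functional limit theorem. In each case the hypotheses would still have to be verified for \eqref{model}.

We simplify the argument in two ways. First, we leave the Taylor remainder of the log-likelihood in one piece. The inequality $\log(1+x)\le x$ gives it an integrable upper bound, so dominated convergence replaces the term-by-term estimates. Second, we absorb all errors into a factor $1\pm\gamma$ on the quadratic term. The local parameters of each model form a cone, and over a cone this factor merely rescales the maximum. The rate lemma, the profile estimators, and the separate treatment of the null fit then become unnecessary. The only limit theorems of probability that we use are the law of large numbers and the central limit theorem in $\mathbb R^3$.

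Several ingredients are borrowed. The covering argument, which we give in full, and the use of a one-sided envelope go back to \cite{Wald1949}. Maximizing a quadratic over cones is due to \cite{Chernoff1954}, and bracketing a log-likelihood between two quadratics is developed by \cite{Spokoiny2012}. The local coordinates and the orthogonalized scores already appear in \cite{Wang2024}.

One hypothesis needs a comment. \cite{Wang2024} invoke Wald's theorem, but their arXiv version, whose numbering we follow, writes his envelope condition only around the true value and leaves the parameter space unspecified. We read the condition in Wald's sense, at every point of a closed parameter space. Example~\ref{ex2} shows that the theorem is false under the literal reading.

Section~\ref{sec2} states the theorem, two corollaries, and two examples, and Section~\ref{sec3} contains a short discussion. The regularity conditions and all proofs are in the supplementary sections that follow the references.

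\section{Testing for an Exponential Incubation Distribution}\label{sec2}

\subsection{Likelihood Ratio Statistic}

Let $t_1,\ldots,t_n$ be independent observations from \eqref{model}. We assume the following throughout.
\begin{itemize}
\item[C0.] Exactly one value $\alpha_0$ satisfies $f(t;\lambda,\alpha_0)=g(t;\lambda,\alpha_0)$ for all $t$ and $\lambda$.
\end{itemize}
The null hypothesis is $H_0:\alpha=\alpha_0$. Write $\theta_0=(\lambda_0,\alpha_0)^\top$ for the true value under $H_0$, and $f_0(t)=f(t;\theta_0)$. By C0, the true distribution function solves $F'=(1-F)/\mu$, so $f_0$ is an exponential pdf. Unless stated otherwise, probabilities and expectations refer to $f_0$. The log-likelihood ratio and the LRT statistic are
\[
L_n(\theta,p)=\sum_{i=1}^n\log\frac{h(t_i;\theta,p)}{f_0(t_i)},\qquad
R_n=2\sup_{\theta,p}L_n(\theta,p)-2\sup_{\theta:\,\alpha=\alpha_0}L_n(\theta,1).
\]

\subsection{Limiting Null Distribution}

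Define the score vector, its covariance matrix, and its normalized sum by
\[
b(t)=\frac{\big(\partial_\lambda f,\ \partial_\alpha f,\ \partial_\alpha g\big)^\top(t;\theta_0)}{f_0(t)},\qquad
B=(B_{jk})=\var\{b(T)\},\qquad
W_n=n^{-1/2}\sum_{i=1}^n b(t_i).
\]
For $p,p_1,p_2\in[0,1]$, let
\[
z(p)=\Big(-\frac{pB_{12}+(1-p)B_{13}}{B_{11}},\ p,\ 1-p\Big)^\top,\qquad
\sigma(p_1,p_2)=z(p_1)^\top Bz(p_2).
\]
Multiplying out gives $\sigma(p_1,p_2)=p_1p_2\sigma_{22}+(p_1+p_2)\sigma_{12}+\sigma_{11}$, where
\begin{gather*}
\sigma_{11}=B_{33}-\frac{B_{13}^2}{B_{11}},\qquad
\sigma_{12}=B_{23}-B_{33}-\frac{B_{13}(B_{12}-B_{13})}{B_{11}},\\
\sigma_{22}=B_{22}+B_{33}-2B_{23}-\frac{(B_{12}-B_{13})^2}{B_{11}}.
\end{gather*}
Thus $\sigma$ is the function used by \cite{Wang2024}. Their conditions C1--C5 are listed in Section~\ref{S1}, together with a consequence C5$'$ of C5.

\begin{theorem}\label{thm}
Assume C0--C4, and either C5 or the weaker condition C5$'$. Under $H_0$, as $n\to\infty$,
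\begin{equation}\label{expansion}
R_n=\max_{0\le p\le1}\frac{\{z(p)^\top W_n\}^2}{\sigma(p,p)}+o_p(1).
\end{equation}
Hence $R_n\to R=\sup_{0\le p\le1}Z^2(p)$ in distribution, where $Z$ is a centered Gaussian process with unit variance and
\[
\cov\{Z(p_1),Z(p_2)\}=\frac{\sigma(p_1,p_2)}{\sqrt{\sigma(p_1,p_1)\sigma(p_2,p_2)}}.
\]
\end{theorem}

Passing to polar coordinates, as in \citet[Theorem~3]{Wang2024}, makes $R$ easy to simulate. Their additional condition C6 is not needed for this. Let
\[
\phi(p)=\arctan\frac{\sigma_{12}+p\sigma_{22}}{\sqrt{\sigma_{11}\sigma_{22}-\sigma_{12}^2}}.
\]

\begin{corollary}\label{cor1}
Let $\rho^2\sim\chi^2_2$ and $\eta\sim{\rm U}[-\pi,\pi]$ be independent. Under the conditions of Theorem~\ref{thm}, $R$ is distributed as $\rho^2\max_{\phi(0)\le\psi\le\phi(1)}\cos^2(\psi-\eta)$.
\end{corollary}

The first example below shows what is gained by weakening C5. The second explains our reading of C1. Neither is used in the proof of the theorem.

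\begin{example}[Weibull distribution]\label{ex1}
Let $f(t;\theta)=\lambda\alpha(\lambda t)^{\alpha-1}\exp\{-(\lambda t)^\alpha\}$, with $\theta$ in a compact subset of $(0,\infty)^2$ that has $\theta_0$ in its interior. Then C5 fails, but C0--C4 and C5$'$ hold, so Theorem~\ref{thm} applies. Some restriction on $\theta$ is necessary, because $R_n=\infty$ when $\theta$ ranges over all of $(0,\infty)^2$.
\end{example}

\begin{example}[Perturbed Gamma distribution]\label{ex2}
The Gamma family on a compact rectangle can be altered away from $\theta_0$ so that $R_n\to\infty$ in probability, although C0--C5 hold with C1(i) imposed only at $\theta_0$. On a non-closed subset of the rectangle, the same happens with C1(i) holding at every point.
\end{example}

\subsection{Local Power}

The same bounds on $L_n$ also give Theorem~4 of \cite{Wang2024}.

\begin{corollary}\label{cor2}
Assume the conditions of Theorem~\ref{thm}, and fix $\delta\in\mathbb R$ and $p_0\in[0,1]$. If the data follow \eqref{model} with $(\lambda,\alpha,p)=(\lambda_0,\alpha_0+\delta n^{-1/2},p_0)$, then
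\[
R_n\to\sup_{0\le p\le1}\Big\{Z(p)+\frac{\delta\sigma(p,p_0)}{\sqrt{\sigma(p,p)}}\Big\}^2
\]
in distribution.
\end{corollary}

\section{Discussion}\label{sec3}

To first order, model \eqref{model} is a cone in $\mathbb R^3$ and the null model is a line inside it. The cone is a union of planes through that line, one for each $p$, which accounts for the supremum in Theorem~\ref{thm}. Conditions C1--C3 serve only to exclude parameters far from $\theta_0$ in Lemma~\ref{lem1}. The rest of the proof applies unchanged under any other assumptions that give the conclusion of that lemma.

\bigskip
\noindent{\Large\bf Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Regularity Conditions}\label{S1}

The parameter space $\Theta\subset\mathbb R^2$ is closed and has $\theta_0$ in its interior. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\nabla^2$ for the Hessian in $\theta$. Every supremum below is that of a jointly Borel function over a Borel set, and is therefore Lebesgue measurable.

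\begin{itemize}
\item[C1.] Both $\E\log\{1+\sup_{\theta\in U}f(T;\theta)\}$ and $\E\log\{1+\sup_{\theta\in U}g(T;\theta)\}$ are finite when (i) $U$ is a sufficiently small neighborhood of any given point of $\Theta$, and when (ii) $U$ is the part of $\Theta$ outside a sufficiently large disc. Moreover, (iii) $f(t;\theta)$ and $g(t;\theta)$ tend to zero as $|\theta|\to\infty$. Parts (ii) and (iii) are vacuous if $\Theta$ is bounded.
\item[C2.] $\theta$ is identifiable. We use only that $h(\cdot;\theta,p)=f_0$ almost everywhere forces $\theta=\theta_0$.
\item[C3.] The pdfs $f(t;\theta)$ share their support and are three times continuously differentiable in $\theta$.
\item[C4.] The smallest eigenvalue $\beta$ of $B$ is positive.
\item[C5.] There are $\epsilon_0>0$ and $G$ with $\E G(T)<\infty$ such that $|Df|^3\le Gf_0^3$ and $|Dg|^3\le Gf_0^3$. This holds at $\theta_0$ for every partial derivative $D$ in $\theta$ of order at most two, and on the disc $|\theta-\theta_0|\le\epsilon_0$ for every $D$ of order three.
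\end{itemize}
From C5 we use only the following.
\begin{itemize}
\item[C5$'$.] On some disc $|\theta-\theta_0|\le\epsilon_0$ in $\Theta$, $f$ and $g$ are twice continuously differentiable in $\theta$, and $\E M(T)<\infty$, where
\[
M(t)=|b(t)|^2+\sup_{|\theta-\theta_0|\le\epsilon_0}\frac{\|\nabla^2f(t;\theta)\|+\|\nabla^2g(t;\theta)\|}{f_0(t)}.
\]
\end{itemize}
Indeed, under C5 we have $|b|^2\le3G^{2/3}$. By the mean value theorem, the second derivatives are continuous and bounded by $(1+2\epsilon_0)G^{1/3}f_0$ on the disc. Hence $M$ is at most a constant multiple of $1+G$.

\section{Proof of Theorem~\ref{thm}}

\subsection{Two technical lemmas}

Attach to each $(\theta,p)$ the vectors
\[
u=\theta-\theta_0,\qquad s=\big(u_1,\ pu_2,\ (1-p)u_2\big)^\top,
\]
which satisfy $|s|^2\le|u|^2\le2|s|^2$. The first lemma, proved by Wald's argument, disposes of parameters far from $\theta_0$.

\begin{lemma}\label{lem1}
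Assume C0--C3 and let $\epsilon>0$. With probability tending to one, $L_n(\theta,p)<0$ for all $p$ and all $|u|\ge\epsilon$.
\end{lemma}

\begin{proof}
In $\theta$, the function $F$ is continuous by Scheff\'e's lemma and $\mu$ is lower semicontinuous by Fatou's lemma. Hence $h$ is upper semicontinuous in $(\theta,p)$. If $\Theta$ is unbounded, adjoin a point $\infty$ at which $h=0$; semicontinuity persists by C1(iii). The set of $(\theta,p)$ with $|u|\ge\epsilon$ is now compact.

Fix a point $\xi$ of this set. As a neighborhood $U$ shrinks to $\xi$, the function $l_U=\sup_U\log(h/f_0)$ decreases to $\log\{h(\cdot;\xi)/f_0\}$. This limit has mean in $[-\infty,0)$ by C2 and Jensen's inequality. For small $U$, $l_U$ has an integrable upper bound, by C1 and $\E|\log f_0(T)|<\infty$. Monotone convergence thus gives a $U$ with $\E l_U(T)<0$. Finitely many such $U$ cover the compact set, and on each of them $L_n/n\le n^{-1}\sum_i l_U(t_i)\to\E l_U(T)<0$ almost surely.
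\end{proof}

The second lemma compares $2L_n$ near $\theta_0$ with the quadratics
\[
q_c(v)=2v^\top W_n-c\,v^\top Bv,\qquad v\in\mathbb R^3,\quad c>0.
\]
Let $H_p(t)=\nabla^2h(t;\theta_0,p)/f_0(t)=pH_1(t)+(1-p)H_0(t)$. Conditions C0 and C5$'$ give
\begin{equation}\label{facts}
\E b(T)=0,\qquad \E H_0(T)=\E H_1(T)=0,\qquad \max_{i\le n}M(t_i)=o_p(n).
\end{equation}
The first two statements come from differentiating $\int f\,dt=\int g\,dt=1$. This is permitted because the gradients and Hessians are dominated by $(M^{1/2}+\epsilon_0M)f_0$ and $Mf_0$. The third holds because $nP(M>an)\le a^{-1}\E\{MI(M>an)\}\to0$ for each $a>0$.

\begin{lemma}\label{lem2}
Assume C0, C4, and C5$'$, and let $0<\gamma<1$. There is an $\epsilon\in(0,\epsilon_0]$ such that, with probability tending to one, the following hold for all $p$ and all $|u|\le\epsilon$:
\begin{itemize}
\item[(a)] $2L_n(\theta,p)\le q_{1-\gamma}(n^{1/2}s)$;
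\item[(b)] $2L_n(\theta,p)\ge q_{1+\gamma}(n^{1/2}s)$, provided that $|u|^2\max_{i\le n}M(t_i)\le1/9$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $x=h(t;\theta,p)/f_0(t)-1$. By C0, $\partial_\lambda g=\partial_\lambda f$ at $\theta_0$. So for fixed $t$, as $u\to0$,
\[
x=s^\top b+\tfrac12u^\top H_pu+o(|u|^2).
\]
This is uniform in $p$, being a convex combination of the Taylor expansions of $f$ and $g$. Define $r=r(t;\theta,p)$ by
\begin{equation}\label{remainder}
2\log(1+x)=2s^\top b-(s^\top b)^2+u^\top H_pu+|u|^2r,
\end{equation}
with $r=0$ at $u=0$. Since $2\log(1+x)=2x-x^2+o(x^2)$, we have $\sup_p|r|\to0$ as $u\to0$, for each $t$.

Let $|u|\le\epsilon_0$ and $m=|u|^2M(t)$. Each of $2|x-s^\top b|$, $(s^\top b)^2$, and $|u^\top H_pu|$ is at most $m$, the first by Taylor's theorem. Thus $|u|^2r$ is within $3m$ of $2\{\log(1+x)-x\}$. The latter is never positive, so $r\le3M$. If $m\le1/9$, then $|x|\le\frac76m^{1/2}<\frac12$, so $2\{\log(1+x)-x\}\ge-2x^2\ge-3m$ and $r\ge-6M$. Therefore the function
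\[
w_\epsilon(t)=\min\Big\{6M(t),\ \sup_{|u|\le\epsilon,\ 0\le p\le1}|r(t;\theta,p)|\Big\}
\]
satisfies, for $|u|\le\epsilon\le\epsilon_0$,
\begin{equation}\label{envelope}
r\le w_\epsilon\ \text{ always},\qquad r\ge-w_\epsilon\ \text{ if } m\le1/9.
\end{equation}
By dominated convergence, $\E w_\epsilon(T)\to0$ as $\epsilon\to0$. Fix $\epsilon$ with $\E w_\epsilon(T)<\gamma\beta/2$.

Now sum \eqref{remainder} over the sample and apply \eqref{envelope}. The difference $2L_n-q_1(n^{1/2}s)$ is at most $n|u|^2e_n$, and under the proviso in (b) it is at least $-n|u|^2e_n$. Here, with bars denoting sample means,
\[
e_n=\big\|\overline{bb^\top}-B\big\|+\|\overline H_0\|+\|\overline H_1\|+\overline w_\epsilon.
\]
By \eqref{facts} and the law of large numbers, $e_n\to\E w_\epsilon(T)$ almost surely. Once $e_n\le\gamma\beta/2$, we have $n|u|^2e_n\le\gamma n\beta|s|^2\le\gamma n\,s^\top Bs$, which gives (a) and (b).
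\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

Write $R_n=\Lambda_1-\Lambda_0$, where $\Lambda_1$ and $\Lambda_0$ are the suprema of $2L_n$ over the full and null models. In these models, $s$ lies in the closed cones
\[
K_1=\{v\in\mathbb R^3:v_2v_3\ge0\},\qquad K_0=\{v\in\mathbb R^3:v_2=v_3=0\},
\]
respectively. Conversely, every sufficiently small $s\in K_j$ arises in the corresponding model: take $u=(s_1,s_2+s_3)^\top$ and $p=s_2/(s_2+s_3)$, with $p=1$ if $s_2=s_3=0$.

Let $Q_j=\max_{K_j}q_1$. The central limit theorem gives $W_n\to W\sim N(0,B)$ in distribution, so $0\le Q_j\le|W_n|^2/\beta=O_p(1)$. Because $K_j$ is a cone and $q_c(v/c)=q_1(v)/c$, we have $\max_{K_j}q_c=Q_j/c$. We claim that for each $\gamma\in(0,1)$, with probability tending to one,
\begin{equation}\label{sandwich}
\frac{Q_j}{1+\gamma}\le\Lambda_j\le\frac{Q_j}{1-\gamma},\qquad j=0,1.
\end{equation}
The upper bound is immediate from Lemmas~\ref{lem1} and \ref{lem2}(a). For the lower bound, let $v$ maximize $q_{1+\gamma}$ over $K_j$. From $q_{1+\gamma}(v)\ge0$ we get $|v|\le2|W_n|/\beta$. The parameter with $s=n^{-1/2}v$ thus has $|u|^2=O_p(n^{-1})$, and by \eqref{facts} Lemma~\ref{lem2}(b) applies to it with probability tending to one. This proves \eqref{sandwich}. Since $\gamma$ is arbitrary, $R_n=Q_1-Q_0+o_p(1)$.

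Finally, $K_0$ is the line spanned by $e=(1,0,0)^\top$, and $K_1$ is the union over $p\in[0,1]$ of the planes spanned by $e$ and $z(p)$. As $e^\top Bz(p)=0$,
\[
q_1\{ae+a'z(p)\}=q_1(ae)+2a'z(p)^\top W_n-a'^2\sigma(p,p).
\]
Maximizing over $a$, $a'$, and $p$ gives $Q_1=Q_0+\max_p\{z(p)^\top W_n\}^2/\sigma(p,p)$, which proves \eqref{expansion}. This maximum is a continuous function of $W_n$, because $z(p)$ is bounded and $\sigma(p,p)\ge\beta/2$. The stated limit follows with $Z(p)=z(p)^\top W/\sqrt{\sigma(p,p)}$. \qed

\section{Proofs of Corollaries~\ref{cor1} and \ref{cor2}}

{\bf For Corollary~\ref{cor1}.}
The number $d=\sigma_{11}\sigma_{22}-\sigma_{12}^2$ is the Gram determinant, with respect to $B$, of the linearly independent vectors $z(0)$ and $z(1)-z(0)$. Hence $d>0$ and $\sigma_{22}>0$, and $\phi$ is continuous and increasing. The identity
\[
\sigma_{22}\,\sigma(p_1,p_2)=d+(\sigma_{12}+p_1\sigma_{22})(\sigma_{12}+p_2\sigma_{22})
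\]
shows that $\cov\{Z(p_1),Z(p_2)\}=\cos\{\phi(p_1)-\phi(p_2)\}$. Since $(\rho\cos\eta,\rho\sin\eta)$ is standard bivariate normal, $\rho\cos\{\phi(p)-\eta\}$ is a centered Gaussian process with the same covariance. Both processes have continuous paths, so the maxima of their squares have the same law. \qed

\medskip
\noindent{\bf For Corollary~\ref{cor2}.}
We use Le Cam's first and third lemmas \citep[Examples~6.5 and 6.7]{vdV1998} in the following form. Suppose that, under the null, $W_n$ and the log-likelihood ratio converge jointly to a normal vector $(W,L)$ with $\E L=-\var(L)/2$. Then under the alternatives, $o_p(1)$ terms remain $o_p(1)$ and $W_n\to W+\cov(W,L)$ in distribution.

Along the given alternatives, $n^{1/2}s$ equals $v=\delta(0,p_0,1-p_0)^\top$. Lemma~\ref{lem2} and \eqref{facts} give $L_n=v^\top W_n-v^\top Bv/2+o_p(1)$ under the null. So under the alternatives, \eqref{expansion} still holds and $W_n\to W+Bv$. Since $v-\delta z(p_0)$ is a multiple of $e$, we have $z(p)^\top Bv=\delta\sigma(p,p_0)$, and the result follows. \qed

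\section{Details of Examples~\ref{ex1} and \ref{ex2}}

We take $\theta_0=(1,1)^\top$, so that $f_0(t)=e^{-t}$. In Example~\ref{ex1} this amounts to a change of time unit. The letter $C$ denotes a positive constant.

\medskip
\noindent{\bf For Example~\ref{ex1}.}
Here $g=\lambda\exp\{-(\lambda t)^\alpha\}/\Gamma(1+1/\alpha)$, and C0 and C3 are clear. Condition C1 holds because $f\le\alpha/t$ and $g$ is bounded. Condition C2 holds because $-\log h\sim(\lambda t)^\alpha$ as $t\to\infty$. The scores
\[
1-t,\qquad 1+(1-t)\log t,\qquad \Gamma'(2)-t\log t
\]
are square integrable and linearly independent. Near $\theta_0$, the second derivatives of $f$ and $g$ are bounded by $Ct^{-1/2}\exp(-t^{1/2})$, which is Lebesgue integrable. This gives C4 and C5$'$.

For $\lambda=1$ and any $\alpha<1$, we have $|\partial_\lambda^3f|\sim\alpha^3t^{3\alpha}f$ as $t\to\infty$. Hence $|\partial_\lambda^3f|^3/f_0^2\to\infty$, and C5 fails.

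On $(0,\infty)^2$, take $p=1/2$ and $\lambda=1/\max_it_i$, and let $\alpha\to\infty$. Every $g(t_i;\theta)$ stays above $\lambda\exp(-1)$, while $f(\max_it_i;\theta)=\lambda\alpha\exp(-1)\to\infty$. Thus $R_n=\infty$.

\medskip
\noindent{\bf For Example~\ref{ex2}.}
Let $\Theta=[1/2,2]\times[1/2,3]$ and $f^*(t;\theta)=\lambda^\alpha t^{\alpha-1}e^{-\lambda t}/\Gamma(\alpha)$. Fix a smooth pdf $\kappa$ supported in $[-1,1]$ with $\kappa(0)>0$. Put $f=f^*$ for $\alpha\le2$. For $\alpha=2+y$ with $0<y\le1$, put
\[
f(t;\theta)=\Big(1-\frac{y^4}2\Big)f^*(t;\theta)+\frac{y^4}{2d_y}\,\kappa\Big(\frac{t-y}{d_y}\Big),\qquad d_y=y\exp(-y^{-2}).
\]
The last term vanishes when $y\le t/2$, so C3 holds. As $t\to\infty$, $h\sim Ct^{\alpha-1}e^{-\lambda t}$, which gives C2 and the uniqueness of $\alpha_0=1$ in C0. Near $\theta_0$, the derivatives of $f$ and $g$ of orders zero to three are bounded by $C(t^{-1/4}+e^{t/4})f_0(t)$. This gives C5, and C1(i) at $\theta_0$. The scores are
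\[
b_1=1-t,\qquad b_2=\log t-\Gamma'(1),\qquad b_3=e^t\int_t^\infty b_2(a)e^{-a}\,da-1.
\]
Only $b_2$ is unbounded as $t\to0$, and $b_3\sim\log t$ as $t\to\infty$. They are therefore linearly independent, and C4 holds.

Now take $p=\lambda=1$ and $y=\min_it_i$, which is at most one with probability tending to one. The ratio $f/f_0$ is at least $\kappa(0)y^3\exp(y^{-2})/2$ at the smallest observation, and at least $\min(1,t_i^2)/4$ at the others. Hence
\[
\sup L_n\ge y^{-2}+3\log y-O_p(n).
\]
Because $ny$ is standard exponential, the right-hand side tends to infinity in probability. The supremum of $L_n$ over the null model is at most $n(\bar t-1-\log\bar t\,)=O_p(1)$, so $R_n\to\infty$ in probability. Deleting the line $\alpha=2$ from $\Theta$ does not affect this divergence. Near each remaining point, $f\le C(1+t^{-1/2})$ and $g\le C$, so C1(i) then holds everywhere.

\end{document}
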